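# Sharp Limits of Truncation in High-Dimensional Functional Discriminant Analysis with Missing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers for $p$ Gaussian processes usually begin by reducing each process to $s$ scores. Xue, Yang and Yao (2024) showed that this step can preserve the Bayes error up to a factor $1+o(1)$, even when the Mahalanobis distance $\Delta$ diverges. We determine how far this extends when the scores must be chosen before it is known which processes will be available. Consider two equally likely Gaussian classes with a common covariance, whose correlation operator has condition number at most $\kappa$. Let each process be observed independently with a fixed probability $\tau\in(0,1)$, and let $p,\Delta\to\infty$ with $\log\log\Delta=o(\log p)$. The number of scores per process needed in the worst case is
$$s=p^{\{1+o(1)\}\log\Delta/\gamma},\qquad \sinh\gamma=\frac{\kappa^{1/2}}{(\kappa-1)\{\tau(1-\tau)\}^{1/2}},$$
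which exceeds every power of $p$. The lower bound covers every choice of linear scores. It holds in a sparse model where one score per process is exactly sufficient when nothing is missing. The same threshold governs the number of bits in arbitrary nonlinear summaries. For fixed $k$ and $p^k\le s=o(p^{k+1})$, we also find the exact limiting minimax fraction of the error exponent lost on the worst subset of processes.

**Keywords:** Discriminant set; Lower bound; Missing data; Near-perfect classification; Truncation.

## 1 Introduction

Functional data can often be classified with vanishing error (Delaigle and Hall, 2012; Berrendero et al., 2018). In this near-perfect regime a small excess risk says little, and the appropriate requirement is that the ratio of the error to the Bayes error tend to one (Shao et al., 2011). Xue, Yang and Yao (2024) achieved this for a large number of correlated Gaussian processes. Their Theorem 1 concerns the population problem. Under a well-conditioned correlation operator and tail conditions on the Bayes direction, keeping $s$ scores per process retains the discriminant set and changes the Bayes error by a factor $1+o(1)$. Their Theorem 2 then learns the truncated rule from $n$ observations, with $s=o(n^{1/2})$.

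This guarantee is for the full collection of processes. When there are many of them, such as the channels of a recording, some will be unavailable for the subject being classified. One would like to truncate once and apply the appropriate discriminant rule to the scores that remain. It is natural to ask whether the guarantee can be improved to cover this, perhaps with better scores or a moderately larger $s$.

We show that in the worst case it cannot, and we find the price. For two equally likely Gaussian classes and a bounded condition number, the results are as follows.

1. If processes are lost independently at any fixed positive rate, the worst-case number of scores needed is $p^{\{1+o(1)\}\log\Delta/\gamma}$, provided $\Delta\to\infty$ and $\log\log\Delta=o(\log p)$. Below the threshold we determine the growth exponent of the log error ratio (Theorem 1).
2. Nonlinear feature extraction does not change the threshold, when its output is measured in bits (Theorem 2).
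3. With polynomially many scores, the minimax loss on the worst subset is a step function of $\log s/\log p$, with explicit heights and jumps at the integers (Theorem 3).

These are population results. The lower bounds hold even when the parameters are known, so they apply to scores learned from any amount of training data. The matching upper bounds use the true parameters.

Discriminant analysis with missing scalar features has been studied by Cai and Zhang (2019), for incomplete training data, and by Reyero Lobo et al. (2024), for incomplete test data. No truncation question arises there. Local reduction of correlated Gaussian vectors was studied by Gastpar et al. (2006). Wang et al. (2018) treated compression that is robust to lost encoders, for symmetrically correlated sources. The closest methods are those of Le Morvan et al. (2020), who approximate the predictors for all missingness patterns by a Neumann series, and Bachmayr and Cohen (2017), who use polynomial expansions to bound Kolmogorov widths of parametric equations. Such expansions give upper bounds, and the latter paper shows that they can be far from optimal. We know of no earlier lower bound for our problem.

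Several ingredients are borrowed. The upper bounds use Chebyshev approximation and the conjugation argument of Combes and Thomas (1973). Lemma 3 is a Gaussian level-one inequality, used much as in Barnes et al. (2020). Greenbaum (1979) showed that the Chebyshev bound is sharp for the Krylov spaces of one linear system, whereas we must defeat arbitrary subspaces. For this we build a layered model in which the relevant direction of a process is a tensor product of the missingness patterns of earlier layers. The construction was suggested by the way a quantum query records its input (Bernstein and Vazirani, 1997).

Section 2 states the results, Section 3 proves them, and Section 4 contains the auxiliary lemmas.

## 2 Notations and main results

Let $Y$ be uniform on $\{1,2\}$. Given $Y$, let $X=(X_1,\dots,X_p)$ be jointly Gaussian processes in $L^2[0,1]$ whose covariance does not depend on $Y$. Expand them in a fixed orthonormal basis. Let $\Sigma$ be the within-class covariance of the scores and $\Lambda$ its diagonal, which we take to be positive. After centering and standardizing, the score vector $x$ satisfies
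$$x\mid Y=y\ \sim\ N\{(-1)^y\delta/2,\ C\},\qquad C=\Lambda^{-1/2}\Sigma\Lambda^{-1/2}.$$
The operator $C$ acts on $H=H_1\oplus\dots\oplus H_p$, with each $H_j=\ell^2$. For $w\in H$, the variable $\langle w,x\rangle$ is a mean-square limit, and $\|w\|_C^2=\langle w,Cw\rangle$. Fix $\kappa>1$ and put $\rho=(\kappa-1)/(\kappa+1)$. We use the following conditions.

**(B1)** $\delta\in H$, and the spectrum of $C$ lies in an interval $[c_1,c_2]\subset(0,\infty)$ with $c_2/c_1\le\kappa$.

**(B2)** The set $S$ of observed processes is independent of $(X,Y)$. It contains each $j$ independently with a fixed probability $\tau\in(0,1)$.

**(B3)** As $p\to\infty$, we have $\Delta_p\to\infty$ and $\log\log\Delta_p=o(\log p)$.

Condition (B1) contains the eigenvalue condition of Xue et al. (2024). Since $C$ has unit diagonal, $\kappa^{-1}\le c_1\le1\le c_2\le\kappa$. Condition (B3) allows any polynomial growth of $\Delta_p$.

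Let $P_S$ project onto $H_S=\bigoplus_{j\in S}H_j$, and let $C_{SS}$ be the compression of $C$ to $H_S$. The Bayes direction, Mahalanobis distance and Bayes error for the processes in $S$ are
$$\beta_S=C_{SS}^{-1}P_S\delta,\qquad \Delta_S=\|\beta_S\|_C,\qquad R_S=\Phi(-\Delta_S/2).$$
For the full set we write $\beta^*$ and $\Delta$. The discriminant set $T^*$ consists of the processes on which $\beta^*$ is nonzero.

A *truncation of order $s$* is a family $W=(W_1,\dots,W_p)$ of subspaces $W_j\subset H_j$ of dimension at most $s$. It keeps the variables $\langle w,x\rangle$ with $w\in W_j$. This includes basis truncation, principal components and partial least squares applied to each process. It may depend on the model but not on $S$. (If it could depend on $S$, one score per process would always suffice.)

Put $W_S=\bigoplus_{j\in S}W_j$. The Bayes error from the retained scores in $S$ is $R_S(W)=\Phi\{-\Delta_S(W)/2\}$, where $\Delta_S(W)^2=\max_{w\in W_S}\{2\langle\delta,w\rangle-\|w\|_C^2\}$. Completing the square gives
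$$D_S(W):=\Delta_S^2-\Delta_S(W)^2=\min_{w\in W_S}\|\beta_S-w\|_C^2. \tag{1}$$
Let $\phi$ be the standard normal density. Integrating the Mills inequalities
$$t\le\phi(t)/\Phi(-t)\le|t|+1 \tag{2}$$
from $\Delta_S(W)/2$ to $\Delta_S/2$ yields
$$D_S(W)/8\le\log\{R_S(W)/R_S\}\le D_S(W)/8+D_S(W)^{1/2}/2. \tag{3}$$
Finally, define
$$\sigma=\{\tau(1-\tau)\}^{1/2},\qquad \gamma=\operatorname{arsinh}\frac{\kappa^{1/2}}{(\kappa-1)\sigma},\qquad L_p=\gamma^{-1}\log\Delta_p\,\log p .$$
Probabilities and expectations in the theorems refer to $S$.

**Theorem 1.** *Assume (B2) and (B3), and let $(\log s_p)/L_p\to\alpha\in[0,\infty)$.*

*(i) For every sequence of models satisfying (B1) and $\Delta\le\Delta_p$, there are truncations of order $s_p$ such that $E\log\{R_S(W)/R_S\}$ tends to zero if $\alpha>1$, and is at most $\Delta_p^{2(1-\alpha)+o(1)}$ if $\alpha\le1$.*

*(ii) Let $r_p\to\infty$ be integers with $r_p\le p^{1/2}$. For large $p$ there are models satisfying (B1), not depending on $s_p$, in which $\Delta=\Delta_p$ and both $\delta$ and $\beta^*$ are supported on the first scores of the same $r_p$ processes, with the following property. If $\alpha<1$, then for every $\epsilon>0$,*
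$$\sup_W P\big[\log\{R_S(W)/R_S\}\le\Delta_p^{2(1-\alpha)-\epsilon}\big]\to0,$$
*where the supremum is over all truncations of order $s_p$.*

**Remark.** With complete data, the models in (ii) are as favorable as possible for Xue et al. (2024). Truncation at the first score loses nothing and leaves the discriminant set unchanged. The tail sum in condition (b) of Lemma 1 of their supplement is zero. The irrepresentability quantity in condition (c) of their Lemma 17 is also zero, because $\operatorname{sgn}(\beta^*)$ is an eigenvector of $C$. The scores within each process are uncorrelated, and their variances may decay arbitrarily fast.

Now suppose that $n$ is at most polynomial in $p$. Every truncation of order $s_p\le n$ then has $\alpha=0$. Losing one percent of the processes makes its error exceed the Bayes error of the remaining processes by a factor $\exp(\Delta_p^{2-\epsilon})$, with probability tending to one.

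An *$s$-bit summary* is a family $\psi$ of measurable maps $\psi_j:L^2[0,1]\to\{0,1\}^s$. Let $R_S(\psi)$ be the Bayes error based on $\{\psi_j(X_j):j\in S\}$.

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(i) If $\alpha>1$, every sequence of models satisfying (B1) and $\Delta\le\Delta_p$ has $s_p$-bit summaries with $R_S(\psi)/R_S\to1$ in probability.*

*(ii) If $\alpha<1$, the models of Theorem 1(ii) satisfy $\sup_\psi P\{R_S(\psi)/R_S\le Q\}\to0$ for every $Q<\infty$, where the supremum is over all $s_p$-bit summaries.*

We next replace the random subset by the worst one. Since $-\log R_S\sim\Delta_S^2/8$ as $\Delta_S\to\infty$, the minimax fraction of the error exponent lost to truncation is
$$\mathcal L(p,s)=\sup_{\text{(B1)},\ \delta\ne0}\ \ \inf_{W\text{ of order }s}\ \ \max_{S:\Delta_S>0}\ D_S(W)/\Delta_S^2 .$$
Let $\gamma_0=\log\{(\kappa^{1/2}+1)/(\kappa^{1/2}-1)\}$. This is the value of $\gamma$ at $\tau=1/2$, and $\cosh\gamma_0=1/\rho$.

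**Theorem 3.** *Let $k\ge0$ be an integer.*

*(i) If $s\ge p^k$, then $\mathcal L(p,s)\le\operatorname{sech}^2\{(k+1)\gamma_0\}$.*

*(ii) If $k$ is fixed and $p^k\le s_p=o(p^{k+1})$, then $\mathcal L(p,s_p)\to\operatorname{sech}^2\{(k+1)\gamma_0\}$.*

For $\kappa=4$, the first three steps are about $36\%$, $4.8\%$ and $0.55\%$. The first step, $\rho^2$, is the Kantorovich loss familiar from the independence rule (Bickel and Levina, 2004). Thus $o(p)$ optimally chosen scores per process give no better worst-case guarantee, in the limit, than one.

**Corollary 1.** *Assume (B3), and let $\gamma_0\log s_p/(\log\Delta_p\log p)\to\alpha\in[0,\infty)$. If $\alpha>1$, every sequence of models satisfying (B1) and $\Delta\le\Delta_p$ has truncations of order $s_p$ with $\max_S R_S(W)/R_S\to1$. If $\alpha<1$, there are such models in which, for all truncations of order $s_p$, the ratio diverges on all but a vanishing fraction of the $2^p$ subsets.*

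## 3 Proofs of Theorems 1–3 and Corollary 1

Throughout, $c$ denotes a positive constant that does not depend on $p$. We drop the subscripts from $s_p$ and $r_p$. All lower bounds use the following construction.

**The layered model.** Choose disjoint groups of processes, called layers $0,\dots,K$, of sizes $m_0,\dots,m_{K-1}\ge2$ and $m_K\ge1$. Let $u_l\in\mathbb R^{m_l}$ be the constant unit vector with positive entries. Define
$$\mathcal V_0=\mathbb R,\qquad \mathcal V_{l+1}=\mathcal V_l\otimes u_l^\perp,\qquad N_l=\dim\mathcal V_l=\prod_{i<l}(m_i-1).$$
Identify the first $N_l$ scores of each process in layer $l$ with $\mathcal V_l$. Together these scores form
$$\mathcal V_l\otimes\mathbb R^{m_l}=F_l\oplus G_l,\qquad F_l=\mathcal V_l\otimes u_l,\qquad G_l=\mathcal V_l\otimes u_l^\perp .$$
Both $G_l$ and $F_{l+1}$ are copies of $\mathcal V_{l+1}$.

Take $a\in(-1,1)$, $\bar a=(1-a^2)^{1/2}$ and $d\in[1-\rho,1+\rho]$. Let $\Gamma$ act as the scalar $d$ on $F_0$, as $1+\rho a$ on $G_K$, and as
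$$\begin{pmatrix}1+\rho a&\rho\bar a\\ \rho\bar a&1-\rho a\end{pmatrix}\otimes I\quad\text{on }G_l\oplus F_{l+1},\qquad 0\le l<K. \tag{4}$$
The diagonal block of $\Gamma$ for each process is a multiple of the identity. These multiples have a common value $\omega$ provided that
$$d/m_0+(1+\rho a)(1-1/m_0)=1+\rho a(1-2/m_l)=\omega,\qquad 1\le l\le K. \tag{5}$$
Assuming (5), set $\Gamma=\omega I$ on all remaining coordinates of $H$.

The spectrum of $\Gamma$ lies in $[1-\rho,1+\rho]$. Hence $C=\Gamma/\omega$ satisfies (B1) and has identity diagonal blocks. Any summable positive score variances turn it into a model in $L^2[0,1]$. Rescaling $x$ changes no error probability, so we compute with $\Gamma$ in place of $C$. We take $\delta=\Delta d^{1/2}u_0\in F_0$. Then $\beta^*=\delta/d$, the Mahalanobis distance is $\Delta$, and $T^*$ is layer $0$.

Let $S_l$ be the part of $S$ in layer $l$, and let $\tau_l=|S_l|/m_l$. Suppose that $0<\tau_l<1$ for $l<K$ and that $\tau_K>0$. Write
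$$|S_l|^{-1/2}1_{S_l}=\tau_l^{1/2}u_l+(1-\tau_l)^{1/2}h_l,$$
where $h_l\in u_l^\perp$ is a unit vector (or zero, if $\tau_l=1$). Define
$$v_0=1,\quad v_{l+1}=v_l\otimes h_l,\quad f_l=v_l\otimes u_l,\quad g_l=v_l\otimes h_l,\quad e_l=\tau_l^{1/2}f_l+(1-\tau_l)^{1/2}g_l .$$
By Lemma 1, $\beta_S=\sum_l y_le_l$, where the $y_l$ depend on $S$ only through $\boldsymbol\tau=(\tau_0,\dots,\tau_K)$. So a process in layer $l$ must supply its score in the direction $v_l$, which encodes the missingness in all earlier layers.

Let $A_l$ be the union of layers $0,\dots,l-1$, and put $D_l=\Delta_S^2-\Delta_{S\cap A_l}^2$. This also depends only on $\boldsymbol\tau$.

*Proof of Theorem 1:* For property (i), let $z_j=1(j\in S)$. The functions $\chi_U=\prod_{j\in U}\{(z_j-\tau)/\sigma\}$, $U\subset\{1,\dots,p\}$, form an orthonormal basis under (B2). Regard $\beta:S\mapsto\beta_S=\sum_U\hat\beta_U\chi_U$ as an element of $L^2(\{0,1\}^p;H)$.

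On this space, let $\mathcal P$ be multiplication by $P_S$, and let $E_t$ multiply the coefficient of $\chi_U$ by $e^{t|U|}$. Put $\lambda=(c_1+c_2)/2$ and $\Xi=I-C/\lambda$, so that $\|\Xi\|\le\rho$. The normal equations read $\beta=\mathcal P(\Xi\beta+\delta/\lambda)$. Since $E_t$ commutes with $\Xi$ and fixes constant functions,
$$E_t\beta=(E_t\mathcal PE_t^{-1})(\Xi E_t\beta+\delta/\lambda). \tag{6}$$

On $H_j$-valued functions, $\mathcal P$ is multiplication by $z_j$. There $E_t\mathcal PE_t^{-1}$ acts only on the $j$th variable. Its matrix in the basis $\{1,\chi_{\{j\}}\}$ is
$$\begin{pmatrix}\tau&\sigma e^{-t}\\ \sigma e^{t}&1-\tau\end{pmatrix},$$
which has rank one and norm $(1+4\sigma^2\sinh^2t)^{1/2}$. By the definition of $\gamma$, this norm is below $1/\rho$ for $0<t<\gamma$. For each such $t$, equation (6) gives $\|E_t\beta\|\le c\|\delta\|\le c\Delta$, with $c$ depending only on $t$, $\kappa$ and $\tau$.

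Let $k=\lfloor\log s/\log(p+1)\rfloor$, and let $W_j$ be spanned by the $j$th blocks of the $\hat\beta_U$ with $|U|\le k$. Then $\dim W_j\le(p+1)^k\le s$. Using $w=P_S\sum_{|U|\le k}\hat\beta_U\chi_U$ in (1), we obtain
$$ED_S(W)\le\kappa\sum_{|U|>k}\|\hat\beta_U\|^2\le c\Delta_p^2e^{-2t(k+1)}\le\Delta_p^{2-2\alpha t/\gamma+o(1)}.$$
As $t<\gamma$ is arbitrary, property (i) follows from (3) and Jensen's inequality.

For property (ii), use the layered model with $\Delta=\Delta_p$ and
$$\begin{gathered}K=\lceil\log\Delta_p/\log(1/\rho)\rceil,\qquad m_0=r,\qquad m_1=\dots=m_K=m=\lfloor p/(K+1)\rfloor,\\ a=\rho(2\tau-1),\qquad d=1+\rho a(1-2r/m).\end{gathered} \tag{7}$$
By (B3), $m=p^{1-o(1)}$. Thus $r\le m$ for large $p$, the value $d$ is admissible, and (5) holds. By Hoeffding's inequality, the event
$$\mathcal G=\{\max_l|\tau_l-\tau|\le r^{-1/4}\}$$
fails with probability at most $2\exp(-2r^{1/2})+2K\exp(-2mr^{-1/2})\to0$. Condition on any $\boldsymbol\tau$ in $\mathcal G$. The $S_l$ are then independent uniform subsets of the given sizes.

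Fix $\alpha'\in(\alpha,1)$ and let $l_0=\lfloor\alpha'\gamma^{-1}\log\Delta_p\rfloor$. We have $l_0\le K$, since $\gamma\ge\gamma_0>\log(1/\rho)$. Also $\log N_{l_0}\ge(l_0-1)\log(m-1)=\{\alpha'+o(1)\}L_p$, and $\log p=o(L_p)$. These facts and Lemma 2 give
$$ps/N_{l_0}\to0,\qquad D_{l_0}\ge\Delta_p^{2(1-\alpha')-o(1)}. \tag{8}$$

Let $\Pi$ project onto $\bigoplus_jW_j$. It preserves each process, so (1) gives
$$D_S(W)\ge(1-\rho)\sum_{l\ge l_0}y_l^2(1-\|\Pi e_l\|^2).$$
Deleting the layers $l\ge l_0$ from $\beta_S$ leaves a vector in $H_{S\cap A_{l_0}}$. Hence $D_{l_0}\le(1+\rho)\sum_{l\ge l_0}y_l^2$. By Lemma 1, $E(\|\Pi e_l\|^2\mid\boldsymbol\tau)\le s/N_{l_0}$ for $l\ge l_0$. Markov's inequality therefore yields, for every $W$,
$$P\{D_S(W)\ge D_{l_0}/(2\kappa)\mid\boldsymbol\tau\}\ge1-2s/N_{l_0}.$$
Property (ii) follows from (3) and (8) on choosing $\alpha'<\alpha+\epsilon/2$. $\square$

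*Proof of Theorem 2:* For property (i), fix $\alpha'\in(1,\alpha)$ and let $s'=\lfloor\exp(\alpha'L_p)\rfloor$. Take the truncation $W$ of order $s'$ from Theorem 1(i), and an orthonormal basis of each $W_j$. With $B=ps'\Delta_p$, round each retained score to accuracy $B^{-2}$ on $[-B,B]$. This takes $O(s'\log B)=o(s)$ bits per process.

Each retained score has variance at most $\kappa$ and absolute mean at most $\kappa^{1/2}\Delta_p/2$. The probability that some score leaves $[-B,B]$ is thus at most $2ps'\exp\{-B^2/(8\kappa)\}=o\{\Phi(-\Delta_p/2)\}$. The optimal discriminant in $W_S$, scaled to unit variance, has coefficient norm at most $\kappa^{1/2}$. So rounding changes it by at most $\kappa^{1/2}\Delta_p^{-2}$. By (2), uniformly in $S$,
$$R_S\le R_S(\psi)\le\Phi\{-\Delta_S(W)/2+\kappa^{1/2}\Delta_p^{-2}\}+o(R_S)=\{1+o(1)\}R_S(W).$$
The bound is trivial when $\Delta_S(W)=0$. This proves property (i).

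For property (ii), take the model (7), define $l_0$ as in the proof of Theorem 1(ii), and condition on $\boldsymbol\tau$ in $\mathcal G$. Fix $Q>1$, and let $l$ be the largest index with $D_l\ge Q$. By (8) and Lemma 2, for large $p$,
$$l_0\le l<K,\qquad Q\le D_l\le cQ. \tag{9}$$
Put $S^\circ=S\cap A_l$. We give the classifier the complete processes in $S^\circ$, together with all the summaries $M=\{\psi_j(X_j):j\notin A_l\}$. This can only reduce its error. We shall show that its error is still at least $R_{S^\circ}/2$, with probability tending to one.

*Step 1: $M$ hardly depends on the relevant direction.* Let $\xi,\xi'\in\mathcal V_l$ be the standardized coordinates of $x$ in $G_{l-1}$ and $F_l$. By (4),
$$\xi'=\varrho\xi+(1-\varrho^2)^{1/2}\varepsilon,\qquad \varrho=\rho\bar a(1-\rho^2a^2)^{-1/2}\le\rho,$$
with $\varepsilon$ standard normal. Moreover, $\varepsilon$, the other coordinates of the processes outside $A_l$, and $(Y,X_{A_l})$ are mutually independent. Hence $P(M=\mu\mid Y,X_{A_l})=\pi_\mu(\xi)$, for at most $2^{ps}$ functions $\pi_\mu$ of the form in Lemma 3. Given $\boldsymbol\tau$, these functions do not depend on $S$.

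Write $\xi=\xi_\perp+\zeta v_l$ with $\zeta=\langle v_l,\xi\rangle$. For a constant $B$, set
$$\epsilon_S=E_\xi\sum_\mu\int_{-B}^B|\langle v_l,\nabla\pi_\mu(\xi_\perp+tv_l)\rangle|\,dt\ \le\ \phi(B)^{-1}E_\xi\sum_\mu|\langle v_l,\nabla\pi_\mu(\xi)\rangle| .$$
By Lemma 1, $E(|\langle v_l,w\rangle|\mid\boldsymbol\tau)\le\|w\|N_l^{-1/2}$ for every fixed $w$. Lemma 3 and (8) now give, uniformly in $\psi$,
$$E(\epsilon_S\mid\boldsymbol\tau)\le c\,\phi(B)^{-1}(ps/N_l)^{1/2}\to0. \tag{10}$$

*Step 2: a multiplicative error bound.* Fix $S$. Let $\mathcal E=\operatorname{span}\{f_i,g_i:i<l\}$ and $Z=(\langle e_i,x\rangle)_{i<l}$. Let $O$ collect the coordinates of $X_{A_l}$ orthogonal to $\mathcal E$. The vectors $P_Sf_i$ and $P_Sg_i$ are multiples of $e_i$, so $X_{S^\circ}$ is a function of $(Z,O)$.

We have $\delta\in\mathcal E$ and $\Gamma\mathcal E\subset\mathcal E+\mathbb Rf_l$, and $\zeta$ is a multiple of $\langle g_{l-1},x\rangle$. Therefore $O$ is independent of $(Y,Z,\zeta)$. Also, $O$ determines $\xi_\perp$.

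Compare the law of $(O,M)$ given $Z=z$ and $Y=y$ with the fixed law in which $M$ is drawn from $\pi(\xi_\perp)$. Their total variation distance is at most $\epsilon_S+P(|\zeta|>B\mid z,y)$. Consequently, the two conditional error probabilities of any rule at $Z=z$ sum to at least
$$1-2\epsilon_S-\sum_yP(|\zeta|>B\mid z,y).$$
Let $p_1,p_2$ be the class densities of $Z$. By Lemma 1, the Bayes error based on $Z$ is $R_{S^\circ}$, so $q=\min(p_1,p_2)/(2R_{S^\circ})$ is a probability density. Integrating against $\min(p_1,p_2)/2$ gives
$$R_S(\psi)\ge R_{S^\circ}\Big\{1-2\epsilon_S-B^{-1}\sum_y\int E(|\zeta|\mid z,y)\,q(z)\,dz\Big\}. \tag{11}$$

*Step 3: bounding the integrals.* Let $Z_0=\langle\beta_{S^\circ},x\rangle/\Delta_{S^\circ}$, and let $\eta\in[-1,1]$ be its within-class covariance with $\zeta$. In class $y$,
$$\zeta=\eta\{Z_0-(-1)^y\Delta_{S^\circ}/2\}+\zeta',$$
where $\zeta'\sim N(0,1-\eta^2)$ is independent of $Z_0$. The ratio $q/p_y$ is a function of $Z_0$, so reweighting by it preserves the law of $\zeta'$. After reweighting, $Z_0$ has density proportional to $\phi(|t|+\Delta_{S^\circ}/2)$, whose first absolute moment is at most $1$ by (2). Each integral in (11) is therefore at most $2+|\eta|\Delta_{S^\circ}/2$.

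Let $y^\circ$ be the coefficient of $e_{l-1}$ in $\beta_{S^\circ}$. By (4),
$$|\eta|\Delta_{S^\circ}=\{(1+\rho a)(1-\tau_{l-1})\}^{1/2}|y^\circ|.$$
Adding the best multiple of $e_l$ to $\beta_{S^\circ}$ shows that $D_l\ge(J_{l-1,l}\,y^\circ)^2/J_{ll}$, where $J$ is the matrix of Lemma 1. On $\mathcal G$, the entry $J_{l-1,l}$ is bounded away from zero, and $J_{ll}\le2$. So (9) gives $|\eta|\Delta_{S^\circ}\le cQ^{1/2}$.

We can thus choose $B$, depending only on $Q$, $\kappa$ and $\tau$, so that the last term in braces in (11) is at most $1/4$. By (10), $\epsilon_S\le1/8$ with probability tending to one, uniformly in $\psi$. In that case, the lower bound in (3), applied to $S^\circ\subset S$, gives
$$R_S(\psi)\ge R_{S^\circ}/2\ge e^{D_l/8}R_S/2\ge e^{Q/8}R_S/2 .$$
Since $Q$ is arbitrary, property (ii) follows. $\square$

*Proof of Theorem 3:* Let $T_i$ be the Chebyshev polynomials, so that $T_i(1/\rho)=\cosh(i\gamma_0)$.

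For property (i), the spectrum of $C$ lies in $[c_1,\kappa c_1]$. Define a polynomial $q_k$ of degree $k$ by
$$1-tq_k(t)=T_{k+1}\Big(\frac{\kappa+1-2t/c_1}{\kappa-1}\Big)\Big/T_{k+1}(1/\rho).$$
The vector $w_S=q_k(C_{SS})P_S\delta$ satisfies $\|\beta_S-w_S\|_C\le\Delta_S/T_{k+1}(1/\rho)$. For $j\in S$, its $j$th block is that of $q_k(CP_S)\delta$. With $z_j=1$, this block is a multilinear polynomial of degree at most $k$ in $(z_i)_{i\ne j}$, with coefficients in $H_j$. There are at most $\sum_{i\le k}\binom{p-1}{i}\le p^k$ coefficients. Let $W_j$ be their span. Then $w_S\in W_S$ for every $S$, and (1) gives property (i).

For property (ii), take the layered model with $\Delta=1$ and
$$K=k+1,\quad m_0=\dots=m_k=m=2\lfloor(p-1)/(2K)\rfloor,\quad m_K=1,\quad a=0,\quad d=1.$$
Then (5) holds with $\omega=1$. Draw $S$ uniformly subject to $\tau_0=1/m$, $\tau_1=\dots=\tau_k=1/2$ and $\tau_K=1$. By Lemma 1, for every $W$ some such $S$ has $\|\Pi e_K\|^2\le s/(m-1)^{k+1}\to0$.

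The vector $e=e_K-\Pi e_K$ lies in $H_S$ and is orthogonal to $W_S$. By (1) and the Cauchy–Schwarz inequality, uniformly in $W$,
$$\frac{D_S(W)}{\Delta_S^2}\ge\frac{\langle\beta_S,e\rangle^2}{\Delta_S^2\langle e,\Gamma_{SS}^{-1}e\rangle}=\frac{\{(J^{-1})_{0K}\}^2}{(J^{-1})_{00}(J^{-1})_{KK}}+o(1). \tag{12}$$

Put $b_0=b_K=1$ and $b_l=2^{1/2}$ for $0<l<K$. As $p\to\infty$, $J$ converges to the positive definite tridiagonal matrix $\bar J$ with unit diagonal and $\bar J_{l,l+1}=\rho/(b_lb_{l+1})$. By the Chebyshev recursion, rows $1,\dots,K$ of $\bar J$ annihilate the vector with entries $(-1)^lb_lT_{K-l}(1/\rho)$. This vector is therefore proportional to column $0$ of $\bar J^{-1}$, and
$$|(\bar J^{-1})_{0K}|/(\bar J^{-1})_{00}=1/T_K(1/\rho).$$
Reversing the indices leaves $\bar J$ unchanged, so $(\bar J^{-1})_{KK}=(\bar J^{-1})_{00}$. The right side of (12) thus tends to $T_{k+1}(1/\rho)^{-2}$, which matches property (i). $\square$

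*Proof of Corollary 1:* If $\alpha>1$, use the truncation from Theorem 3(i) with $k=\lfloor\log s/\log p\rfloor$. It gives $\max_SD_S(W)\le4\Delta_p^2e^{-2(k+1)\gamma_0}\to0$, and (3) applies. If $\alpha<1$, use Theorem 1(ii) with $\tau=1/2$. $\square$

## 4 Auxiliary lemmas with their proofs

**Lemma 1.** *In the layered model, let $0<\tau_l<1$ for $l<K$, and let $\tau_K>0$.*

*1) The span of the orthonormal vectors $e_0,\dots,e_K$ is invariant under $\Gamma_{SS}$. The matrix $J$ of $\Gamma_{SS}$ on this span is tridiagonal, with spectrum in $[1-\rho,1+\rho]$ and entries*
$$\begin{gathered}J_{00}=\tau_0d+(1-\tau_0)(1+\rho a),\qquad J_{ll}=1+\rho a(1-2\tau_l)\quad(l\ge1),\\ J_{l,l+1}=\rho\bar a\{(1-\tau_l)\tau_{l+1}\}^{1/2}.\end{gathered}$$
*Moreover, $\beta_S=\sum_ly_le_l$ with $y=\Delta(d\tau_0)^{1/2}J^{-1}(1,0,\dots,0)'$. The same formula with the leading $l\times l$ block of $J$ gives $\beta_{S\cap A_l}$.*

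*2) Suppose that the $S_l$ are independent uniform subsets of fixed sizes. Then $E(v_lv_l')=I/N_l$ on $\mathcal V_l$. If $\Pi$ projects onto a truncation of order $s$, then $E\|\Pi e_l\|^2\le s/N_l$.*

*Proof of Lemma 1:* We have $e_l=v_l\otimes|S_l|^{-1/2}1_{S_l}$. Hence $P_Se_l=e_l$ and $P_Sf_l=\tau_l^{1/2}e_l$, which imply $P_Sg_l=(1-\tau_l)^{1/2}e_l$. By construction, $\Gamma f_0=df_0$ and
$$\Gamma f_l=(1-\rho a)f_l+\rho\bar a\,g_{l-1}\quad(l\ge1),\qquad \Gamma g_l=(1+\rho a)g_l+\rho\bar a\,f_{l+1},$$
with $f_{K+1}=0$. These identities give the invariance and the entries of $J$. The spectral bound is inherited from $\Gamma$. The formulas for the Bayes directions follow from $P_S\delta=\Delta(d\tau_0)^{1/2}e_0$.

For property 2), each $h_i$ with $i<K$ is an exchangeable unit vector in $u_i^\perp$. Its second moment is therefore $(m_i-1)^{-1}$ times the identity on $u_i^\perp$. Independence gives $E(v_lv_l')=I/N_l$. Let $\Pi_j$ project onto $W_j$. Then $E\|\Pi_jv_l\|^2\le s/N_l$ and
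$$\|\Pi e_l\|^2=|S_l|^{-1}\sum_{j\in S_l}\|\Pi_jv_l\|^2.$$
The last claim follows because $v_l$ is independent of $S_l$. $\square$

**Lemma 2.** *For the model (7) and large $p$, the following hold uniformly on $\mathcal G$ and in $l$:*

*1) $D_l\ge c\Delta_p^2\exp[-2\{\gamma+o(1)\}l]$ for $1\le l\le K$;*

*2) $D_l\le cD_{l+1}$ for $1\le l<K$;*

*3) $D_K\le1$.*

*Proof of Lemma 2:* Put $b=\rho\bar a\sigma$. Since $a^2=\rho^2(1-4\sigma^2)$,
$$\cosh^2\gamma=1+\frac{1-\rho^2}{4\rho^2\sigma^2}=\frac{\bar a^2}{4\rho^2\sigma^2}.$$
Thus, on $\mathcal G$ and uniformly in $l\ge1$,
$$J_{l-1,l}=b+o(1),\qquad J_{ll}=\bar a^2+o(1)=2b\cosh\gamma+o(1).$$

Let $J=\Theta\Theta'$ be the Cholesky factorization. Each $\Theta_{ll}^{-2}$ is a diagonal entry of the inverse of a leading block of $J$, so $\Theta_{ll}^2\in[1-\rho,1+\rho]$. Put $t=\Delta_p(d\tau_0)^{1/2}\Theta^{-1}(1,0,\dots,0)'$. Lemma 1 and forward substitution give
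$$D_l=\sum_{i\ge l}t_i^2,\qquad |t_0|\ge c\Delta_p,\qquad |t_l|=\frac{J_{l-1,l}}{\Theta_{l-1,l-1}\Theta_{ll}}\,|t_{l-1}|.$$
In particular $|t_{l+1}|\ge c|t_l|$, which proves property 2).

Let $\vartheta_l=\prod_{i\le l}\Theta_{ii}^2$ be the leading principal minors of $J$, with $\vartheta_{-1}=1$. Then $|t_l|\ge c\Delta_p\{b+o(1)\}^l/\vartheta_l$, and
$$\vartheta_l=J_{ll}\vartheta_{l-1}-J_{l-1,l}^2\vartheta_{l-2}.$$
The transfer matrices for the sequence $\vartheta_l/b^l$ converge uniformly to
$$\begin{pmatrix}2\cosh\gamma&-1\\1&0\end{pmatrix},$$
which has distinct eigenvalues $e^{\pm\gamma}$. In the fixed norm that makes its eigenvectors orthonormal, each transfer matrix has norm $e^{\gamma+o(1)}$. Hence $\vartheta_l\le cb^le^{\{\gamma+o(1)\}l}$, and property 1) follows from $D_l\ge t_l^2$.

Finally, $J$ is tridiagonal, so $w=\sum_{i<K}(I-\Gamma_{SS})^iP_S\delta$ lies in the span of $e_0,\dots,e_{K-1}$. Since $\beta_S-w=(I-\Gamma_{SS})^K\beta_S$, we get $D_K\le\rho^{2K}\Delta_p^2\le1$. $\square$

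**Lemma 3.** *Let $\Psi_1,\dots,\Psi_{n_0}$ be nonnegative measurable functions on $\mathbb R^N$ that sum to one. For $0\le\varrho\le\rho$ and $\varepsilon\sim N(0,I_N)$, define $\pi_\mu(v)=E\Psi_\mu\{\varrho v+(1-\varrho^2)^{1/2}\varepsilon\}$. Then, for every $v$,*
$$\sum_\mu\|\nabla\pi_\mu(v)\|\le\rho(1-\rho^2)^{-1/2}(2\log n_0)^{1/2}.$$

*Proof of Lemma 3:* Fix $v$ and suppress the arguments. Differentiating the Gaussian density gives $\nabla\pi_\mu=\varrho(1-\varrho^2)^{-1/2}E(\varepsilon\Psi_\mu)$. Terms with $\pi_\mu=0$ vanish. For the others, take a unit vector $w$ and $t>0$. Jensen's inequality and $\Psi_\mu\le1$ give
$$\exp\{tE(\langle w,\varepsilon\rangle\Psi_\mu)/\pi_\mu\}\le E(e^{t\langle w,\varepsilon\rangle}\Psi_\mu)/\pi_\mu\le e^{t^2/2}/\pi_\mu .$$
Optimizing over $t$ and $w$ yields $\|E(\varepsilon\Psi_\mu)\|\le\pi_\mu\{2\log(1/\pi_\mu)\}^{1/2}$. Sum over $\mu$, and use the concavity of the square root together with $\sum_\mu\pi_\mu\log(1/\pi_\mu)\le\log n_0$. $\square$

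## References

Bachmayr, M. and Cohen, A. (2017). Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Mathematics of Computation*, 86:701–724.

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21(236):1–30.

Bernstein, E. and Vazirani, U. (1997). Quantum complexity theory. *SIAM Journal on Computing*, 26(5):1411–1473.

Berrendero, J. R., Cuevas, A., and Torrecilla, J. L. (2018). On the use of reproducing kernel Hilbert spaces in functional classification. *Journal of the American Statistical Association*, 113:1210–1218.

Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10(6):989–1010.

Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *Journal of the Royal Statistical Society, Series B*, 81(4):675–705.

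Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34:251–270.

Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. *Journal of the Royal Statistical Society, Series B*, 74(2):267–286.

Gastpar, M., Dragotti, P. L., and Vetterli, M. (2006). The distributed Karhunen–Loève transform. *IEEE Transactions on Information Theory*, 52(12):5177–5196.

Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm. *Numerische Mathematik*, 33:181–193.

Le Morvan, M., Josse, J., Moreau, T., Scornet, E., and Varoquaux, G. (2020). NeuMiss networks: differentiable programming for supervised learning with missing values. *Advances in Neural Information Processing Systems*, 33.

Reyero Lobo, A., Ayme, A., Boyer, C., and Scornet, E. (2024). A primer on linear classification with missing data. arXiv:2405.09196.

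Shao, J., Wang, Y., Deng, X., and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *The Annals of Statistics*, 39(2):1241–1265.

Wang, Y., Xie, L., Zhang, X., and Chen, J. (2018). Robust distributed compression of symmetrically correlated Gaussian sources. arXiv:1807.06799.

Xue, K., Yang, J., and Yao, F. (2024). Optimal linear discriminant analysis for high-dimensional functional data (with supplementary material). *Journal of the American Statistical Association*, 119:1055–1064.
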